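# A DIRECT PROOF OF THE CONTINUITY OF BENSON WEAKLY EFFICIENT SOLUTION MAPPINGS VIA IMPROVEMENT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anh, Duoc and Thuy used linear scalarization to show that the Benson weakly efficient solution mapping of a parametric vector optimization problem, with improvement set $k_0+K$ and $k_0\in\operatorname{int}K$, is nonempty-valued and continuous. They assumed a compact feasible set and an objective that is $K$-continuous, naturally arcwise connected $K$-quasiconvex and nearly subconvexlike. We give a short proof that uses neither scalarization nor separation. It dispenses with near subconvexlikeness and applies to every closed improvement set contained in $\operatorname{int}K$. We also show by examples that some accompanying statements, on general improvement sets and on co-radiant sets, need additional hypotheses, and we prove corrected versions.

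**Keywords.** Benson weakly efficient solution; Co-radiant set; Existence; Improvement set; Semicontinuity.

**2020 Mathematics Subject Classification.** 49K40, 90C29, 90C31.

## 1. INTRODUCTION

Exact and approximate solutions of a vector optimization problem can be treated together by specifying a set $E$ of changes in the objective that count as improvements. Chicco et al. [2] introduced such improvement sets in finite dimensions, and Gutiérrez et al. [3] carried them over to general ordered spaces. Zhao et al. [4] studied weak $E$-optimal solutions under near subconvexlikeness, Mao et al. [5] considered stability in set optimization, and Han [6] recently obtained existence results without compactness. For vector equilibrium problems, continuity of solution mappings has been derived by linear scalarization [7] and, with free-disposal sets, by nonlinear scalarization [8].

Anh, Duoc and Thuy [1] introduced Benson weakly efficient solutions with respect to an improvement set. Their main stability result, [1, Theorem 4.4], concerns $E=k_0+K$, where $K$ is the ordering cone and $k_0\in\operatorname{int}K$. It states that the solution mapping is nonempty-valued and continuous if the feasible set is compact and arcwise connected and the objective is $K$-continuous, naturally arcwise connected $K$-quasiconvex and nearly $E$-subconvexlike. Their proof is the only earlier one that we know. It represents the solution set, by separation, as a union of solution sets of scalar problems. It then proves both semicontinuity properties for each scalar problem and transfers them to the union [1, Theorems 3.1 and 4.1–4.4].

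The purpose of this paper is to prove that theorem without the scalar problems. The argument rests on one observation. If a solution $x_0$ can be improved by an element of $E\subset\operatorname{int}K$, then a small step *towards the improving point* gives a point that cannot be so improved. For closed $E$, compactness makes this last property persist under small changes of the parameter.

Several ingredients are borrowed. Approximating solutions by strict solutions is a classical device in parametric optimization (see Hogan [9]). It is used for the scalar problems in [1, Theorem 4.3], where the step is taken along an arc towards a strict scalar solution. Our different choice of endpoint is what allows the argument to run in the objective space. The step itself is the familiar reason why local minima are global under arcwise convexity [10]. Our existence proof is the finite covering argument of Bergstrom [11] and Walker [12].

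Section 2 contains the definitions and three elementary lemmas. Section 3 treats existence, and Section 4 proves the main result, Theorem 4.2, which contains [1, Theorem 4.4]. Its complete proof consists of Lemmas 2.1–2.3 and the proofs of Theorems 3.1, 4.1 and 4.2. Section 5 deals with co-radiant sets. Some other assertions of [1] are false as printed: both conclusions of Theorem 3.1, the nonemptiness in Theorem 4.2, and Corollaries 5.2 and 5.3. We give counterexamples and corrected statements for these.

## 2. PRELIMINARIES

Throughout, $\mathbb X$ and $\mathbb W$ are normed spaces, $\mathbb Y\ne\{0\}$ is a real locally convex space, and $K\subset\mathbb Y$ is a pointed closed convex cone with nonempty interior. Thus $\operatorname{int}K$ is convex and invariant under multiplication by positive numbers, $0\notin\operatorname{int}K$, and $K+\operatorname{int}K=\operatorname{int}K$. We write $\operatorname{cone}B=\{tb:t\ge0,\ b\in B\}$.

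A nonempty set $E\subset\mathbb Y$ is an *improvement set* if $0\notin E$ and $E+K=E$. With such a set we associate
$$D:=E+\operatorname{int}K.$$
The set $D$ is open, $D+K=D$, and $D\subset E$.

Let $A\subset\mathbb X$ and $P\subset\mathbb W$ be nonempty sets with their relative topologies, and let $f:A\times P\to\mathbb Y$. For $p\in P$, consider the problem
$$\text{(PVOP)}\qquad\min f(x,p)\quad\text{subject to}\quad x\in A.$$

**Definition 2.1.** [1] The set of *Benson weakly efficient solutions* of (PVOP) is
$$S(p):=\{x\in A:\operatorname{cl}\operatorname{cone}(f(A,p)-f(x,p)+E)\cap(-\operatorname{int}K)=\emptyset\}.$$
It is denoted by $\operatorname{WBEff}(A,f)(p)$ in [1]. When there is no parameter, we write $\operatorname{WBEff}(A,f)$.

**Definition 2.2.** The mapping $S$ is *upper semicontinuous* if $\{p\in P:S(p)\subset U\}$ is open in $P$ for every open $U\subset\mathbb X$. It is *lower semicontinuous* if $\{p\in P:S(p)\cap U\neq\emptyset\}$ is open in $P$ for every such $U$. It is *continuous* if it has both properties.

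**Definition 2.3.** A mapping $g$ with values in $\mathbb Y$ is *$K$-lower semicontinuous* if, for every point $u$ and every neighborhood $V$ of $g(u)$, one has $g(u')\in V+K$ for all $u'$ near $u$. It is *$K$-continuous* if both $g$ and $-g$ are $K$-lower semicontinuous.

**Definition 2.4.** A mapping $g:A\to\mathbb Y$ is *naturally arcwise connected $K$-quasiconvex* if any $x,z\in A$ are joined by a continuous $\Gamma:[0,1]\to A$, with $\Gamma(0)=x$ and $\Gamma(1)=z$, such that for each $t\in\,]0,1[$ there is $s\in\,]0,1[$ with
$$g(\Gamma(t))\in(1-s)g(x)+sg(z)-K.\tag{2.1}$$
If the arcs can be chosen so that $s=t$ always works, $g$ is *arcwise connected $K$-convex*.

**Remark 2.1.** In [1, Definition 2.5(b)], (2.1) is also required at $t=0$ and $t=1$, with $s\in\,]0,1[$. Read literally, this gives $g(z)-g(x)\in K\cap(-K)$, so $g$ is constant. Definition 2.4 asks for less, so our results cover both the printed and the nontrivial reading.

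For comparison with [1], we recall that $g$ is *nearly $E$-subconvexlike* if $\operatorname{cl}\operatorname{cone}(g(A)+E)$ is convex.

The first lemma says that the Benson weakly efficient solutions are just the weak $E$-optimal solutions studied in [3, 4].

**Lemma 2.1.** *A point $x\in A$ belongs to $S(p)$ if and only if $f(x,p)-f(z,p)\notin D$ for all $z\in A$.*

*Proof.* The set $-\operatorname{int}K$ is open, is invariant under positive scaling, and does not contain $0$. Hence it meets $\operatorname{cl}\operatorname{cone}B$ if and only if it meets $B$. Take $B=f(A,p)-f(x,p)+E$. □

**Lemma 2.2.** *Let $f$ be $K$-continuous, and let $O\subset\mathbb Y$ be open with $O+K\subset O$ or $O-K\subset O$. Then $\{(x,z,p):f(x,p)-f(z,p)\in O\}$ is open in $A\times A\times P$.*

*Proof.* Let $O+K\subset O$ and $f(x,p)-f(z,p)\in O$. Choose neighborhoods $V$ of $f(x,p)$ and $V'$ of $f(z,p)$ with $V-V'\subset O$. For $(x',z',p')$ near $(x,z,p)$,
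$$f(x',p')-f(z',p')\in(V+K)-(V'-K)\subset O.$$
In the other case, apply this to $-O$ and interchange $x$ and $z$. □

The last lemma is the usual tube lemma.

**Lemma 2.3.** *If $B$ is a compact space, $T$ is a topological space and $G\subset B\times T$ is open, then $\{t\in T:B\times\{t\}\subset G\}$ is open.*

*Proof.* If $B\times\{t\}\subset G$, cover it by finitely many open boxes $U_i\times V_i\subset G$ with $t\in V_i$. Then $B\times\bigcap_iV_i\subset G$. □

## 3. EXISTENCE OF SOLUTIONS VIA IMPROVEMENT SETS

In this section the parameter is suppressed, so that $f:A\to\mathbb Y$.

**Theorem 3.1.** *Assume that*

(i) *$E$ is an improvement set with $(\operatorname{conv}E)\cap(-\operatorname{int}K)=\emptyset$;*

(ii) *$A$ is compact;*

(iii) *$f$ is $K$-lower semicontinuous.*

*Then $\operatorname{WBEff}(A,f)$ is nonempty.*

*Proof.* The sets $U_z=\{x\in A:f(x)\in f(z)+D\}$, $z\in A$, are open by (iii), since $D$ is open and $D+K=D$. If there is no solution, they cover $A$ by Lemma 2.1. Take a finite subcover $\{U_z:z\in Z\}$. Every point of $Z$ lies in $U_z$ for some $z\in Z$, so there is a cycle $z_1,\dots,z_n,z_{n+1}=z_1$ in $Z$ with $f(z_i)-f(z_{i+1})\in D$ for $i=1,\dots,n$. Averaging these inclusions gives $0\in\operatorname{conv}E+\operatorname{int}K$, contrary to (i). □

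Condition (i) holds whenever $E\subset K$. For convex $E$ it is the condition $E\cap(-\operatorname{int}K)=\emptyset$ of [1, Theorems 3.1 and 4.2]. Convexity of $E$ is not assumed there, and the following example shows that the convex hull cannot be omitted.

**Example 3.1.** Let $K=\mathbb R^2_+$, $E=\mathbb R^2\setminus(-K)$, $A=[-1,1]$ and $f(x)=(x,-x)$. Then $E\cap(-\operatorname{int}K)=\emptyset$ and $D=E$. Since $f(x)-f(z)\in D$ whenever $x\ne z$, there is no solution. Near subconvexlikeness does not help: $f(A)+E$ and all the sets $f(A)-f(x)+E$, $x\in A$, are open and contain $0$, so each generates the convex cone $\mathbb R^2$.

The rest of this section is not needed later. It records the correct form of the scalarization formula in [1, Theorem 3.1], with the standard separation proof given there. Let $K^*$ be the set of continuous linear functionals that are nonnegative on $K$. For $\ell\in K^*\setminus\{0\}$, put
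$$S_\ell:=\{x\in A:\ell(f(z)-f(x)+e)\ge0\text{ for all }z\in A,\ e\in E\}.$$

**Proposition 3.1.** *If $Q_x:=\operatorname{cl}\operatorname{cone}(f(A)-f(x)+E)$ is convex for every $x\in A$, then $\operatorname{WBEff}(A,f)=\bigcup_{\ell\in K^*\setminus\{0\}}S_\ell$.*

*Proof.* If $x\in S_\ell$, then $\ell\ge0$ on $Q_x$, while $\ell<0$ on $-\operatorname{int}K$. So $x$ is a solution. Conversely, if $x$ is a solution, the convex set $Q_x$ and the open convex set $-\operatorname{int}K$ are disjoint, and a nonzero continuous linear functional $\ell$ separates them. Both sets are invariant under positive scaling, so we may take $\ell\ge0$ on $Q_x$ and $\ell\le0$ on $-\operatorname{int}K$. Hence $\ell\in K^*$ and $x\in S_\ell$. □

The hypothesis printed in [1], convexity of $\operatorname{cl}\operatorname{cone}(f(A)+E)$, does not suffice.

**Example 3.2.** Let $K=\mathbb R^2_+$, $E=(1,1)+K$, $A=\{(0,4),(4,0),(4,4)\}$, and let $f$ be the identity. Then $\operatorname{cl}\operatorname{cone}(f(A)+E)=K$, and $(4,4)$ is a solution by Lemma 2.1. However, for $\ell=(\lambda,1-\lambda)$ with $\lambda\in[0,1]$, the inclusion $(4,4)\in S_\ell$ would give $4\le1+4\min\{\lambda,1-\lambda\}\le3$.

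## 4. CONTINUITY OF SOLUTION MAPPINGS VIA IMPROVEMENT SETS

We return to (PVOP). Upper semicontinuity requires no convexity of any kind.

**Theorem 4.1.** *Let $E$ be any improvement set. Assume that*

(i) *$A$ is compact;*

(ii) *$f$ is $K$-continuous on $A\times P$.*

*Then $S$ is upper semicontinuous on $P$, with compact, possibly empty, values.*

*Proof.* By Lemmas 2.1 and 2.2, the set
$$N:=\{(x,p)\in A\times P:x\notin S(p)\}=\bigcup_{z\in A}\{(x,p):f(x,p)-f(z,p)\in D\}$$
is open in $A\times P$. So each $S(p)$ is closed in $A$, hence compact. For open $U\subset\mathbb X$, the inclusion $S(p)\subset U$ means that $(A\setminus U)\times\{p\}\subset N$. The set of such $p$ is open by Lemma 2.3 with $B=A\setminus U$. □

We now prove the main result.

**Theorem 4.2.** *Let $E=k_0+K$ with $k_0\in\operatorname{int}K$ or, more generally, let $E$ be a closed improvement set contained in $\operatorname{int}K$. Assume that*

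(i) *$A$ is compact;*

(ii) *$f$ is $K$-continuous on $A\times P$;*

(iii) *$f(\cdot,p)$ is naturally arcwise connected $K$-quasiconvex on $A$ for each $p\in P$.*

*Then $S$ is continuous on $P$, with nonempty compact values.*

*Proof.* By Theorems 3.1 and 4.1, only lower semicontinuity remains. Put
$$G:=\{(x,p)\in A\times P:f(x,p)-f(z,p)\notin E\text{ for all }z\in A\}.$$
This set is open, by Lemma 2.2 with $O=\mathbb Y\setminus E$ (for which $O-K\subset O$) and Lemma 2.3 applied to the variable $z$. Since $D\subset E$, the inclusion $(x,p)\in G$ implies $x\in S(p)$.

Let $U\subset\mathbb X$ be open and $x_0\in S(p_0)\cap U$. It suffices to find $x\in U$ with $(x,p_0)\in G$, for then $x\in S(p)\cap U$ for all $p$ near $p_0$.

Write $g=f(\cdot,p_0)$. If $x=x_0$ does not work, there is $z\in A$ with $g(x_0)-g(z)\in E\subset\operatorname{int}K$. Take the arc $\Gamma$ from $x_0$ to $z$ given by (iii), and let $x=\Gamma(t)$ with $t\in\,]0,1[$ so small that $x\in U$. By (2.1), for some $s>0$,
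$$g(x_0)-g(x)\in s\big(g(x_0)-g(z)\big)+K\subset\operatorname{int}K.$$
If $g(x)-g(w)\in E$ for some $w\in A$, adding gives $g(x_0)-g(w)\in E+\operatorname{int}K=D$. This contradicts $x_0\in S(p_0)$. Hence $(x,p_0)\in G$. □

**Remark 4.1.** Every hypothesis of Theorem 4.2 is among those of [1, Theorem 4.4], so that theorem follows, and its near subconvexlikeness assumption can be deleted. The case $s=t$ in (2.1) gives [1, Corollary 4.1]. The scalar result [1, Theorem 4.3] is also a special case: apply Theorem 4.2 to $\ell\circ f$, with the cone $\mathbb R_+$ and the improvement set $[\ell(k_0),\infty[$.

The requirement $s>0$ in Definition 2.4 is essential.

**Example 4.1.** Let $K=\mathbb R_+$, $k_0=1$, $A=[0,2]$, $P=[0,1]$ and $f(x,p)=(1+p)\min\{x,1\}$. Since $f(\cdot,p)$ is monotone, (2.1) holds along segments with some $s\in[0,1]$. Yet $S(0)=[0,2]$, while $S(p)=[0,1/(1+p)]$ for $p>0$. So $S$ is not lower semicontinuous at $0$.

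## 5. THE CASE OF CO-RADIANT SETS

As in [1, Section 5], let $R\subset K\setminus\{0\}$ be a convex set with nonempty interior that is *co-radiant*, meaning that $\alpha R\subset R$ for all $\alpha\ge1$. Put $C=\operatorname{cone}R$, and let $S_R$ be the mapping of Definition 2.1 with $(E,K)$ replaced by $(R,C)$.

The cone $C$ is convex and pointed and has nonempty interior, but it need not be closed. This does no harm, because the proofs of Theorems 3.1, 4.1 and 4.2 use the closedness of $K$ only to know that $k_0+K$ is closed.

**Corollary 5.1.** *Assume that*

(i) *$A$ is compact;*

(ii) *$f$ is $C$-continuous on $A\times P$.*

*Then $S_R$ is upper semicontinuous on $P$, with nonempty compact values. If, in addition, $\operatorname{cl}R\subset\operatorname{int}C$ and each $f(\cdot,p)$ is naturally arcwise connected $C$-quasiconvex, then $S_R$ is continuous on $P$.*

*Proof.* As observed in [1], $R$ is an improvement set for $C$, because $r+tr'\in(1+t)R\subset R$ for $r,r'\in R$ and $t\ge0$. Since $R\subset C$, Theorems 3.1 and 4.1 give the first assertion.

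Under the additional assumptions, $\operatorname{cl}R$ is a closed improvement set contained in $\operatorname{int}C$. Since $\operatorname{int}C$ is open, $\operatorname{cl}R+\operatorname{int}C=R+\operatorname{int}C$. By Lemma 2.1, $R$ and $\operatorname{cl}R$ therefore define the same solution mapping, and Theorem 4.2 applies. □

The first assertion is [1, Corollary 5.1] without near subconvexlikeness. The condition $\operatorname{cl}R\subset\operatorname{int}C$ in the second holds, for instance, for $R=(1,1)+\mathbb R^2_+$. It is absent from [1, Corollaries 5.2 and 5.3], and it cannot simply be dropped.

**Example 5.1.** Let $K=\mathbb R^2_+$ and $R=\{(a,b)\in K:a+b\ge1\}$, so that $C=K$ and
$$R+\operatorname{int}C=\{(a,b):a>0,\ b>0,\ a+b>1\}.$$
Take $A=[0,2]$, $P=[0,1]$ and $f(x,p)=(x,px)$. The mapping $f$ is continuous and is linear in $x$. Hence each $f(\cdot,p)$ is arcwise connected $C$-convex and nearly $R$-subconvexlike. By Lemma 2.1, $S_R(0)=[0,2]$ and $S_R(p)=[0,1/(1+p)]$ for $p>0$. Thus $S_R$ is not lower semicontinuous at $0$. The same example shows that $E\subset\operatorname{int}K$ cannot be weakened to $E\subset K$ in Theorem 4.2.
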